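\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dirac}{\boldsymbol{\delta}}

\begin{document}
\title[Small jumps of Rosenblatt-type distributions]{Small jumps of Rosenblatt-type distributions: a lower bound for $\alpha>1$, and windows with remainder vanishing to all orders for $\alpha<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Leonenko, Ruiz-Medina and Taqqu showed that the Rosenblatt-type distribution attached to a window $D\subset\R^d$, $d\ge2$, and a memory exponent $0<\alpha<d/2$ has a L\'evy density which is asymptotic at zero to a stable L\'evy density. We study how small the error can be made by the choice of $D$. If $\alpha>1$, no bounded window has relative error $o(u^{1/(d-\alpha)})$ at jump size $u$, and windows of finite perimeter attain this order. If $\alpha<1$, which is the whole admissible range in the plane, we construct connected bounded open windows with null boundary for which the error is $O(\exp(-u^{-c}))$ for some $c>0$. They are obtained by enlarging an arbitrary Lipschitz domain near one boundary point. For $\alpha<1$, every window that beats the order $u^{1/(d-\alpha)}$ has a fractal boundary, with $\sup_{|z|\le r}|D\setminus(D+z)|\asymp r^{\alpha}$. The case $\alpha=1$ is left open.
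\end{abstract}

\maketitle

\noindent\textit{Keywords.} Fractal drums; L\'evy density; long-range dependence; Riesz potential; Rosenblatt-type distribution; Weyl remainder.

\medskip
\noindent\textit{AMS subject classifications.} 60E07; 60G60; 35P20; 47G10.

\section{Introduction}

This paper concerns the small jumps of the limit law, as $T\to\infty$, of
\[
S_T=\frac{1}{T^{d-\alpha}\mathcal L(T)}\int_{TD}(Y^2(x)-1)\,dx,\qquad d\ge2,\quad 0<\alpha<d/2 .
\]
Here $Y$ is a centred, unit variance, homogeneous and isotropic Gaussian field with covariance $\mathcal L(|x|)|x|^{-\alpha}$, and $\mathcal L$ is slowly varying. Under their Conditions A1--A3, Leonenko, Ruiz-Medina and Taqqu \cite{LRT} proved that the limit is
\[
S_\infty=\sum_{k\ge1}\lambda_k(Z_k^2-1),
\]
where the $Z_k$ are independent standard normal variables and $\lambda_1\ge\lambda_2\ge\dots>0$ are the eigenvalues of the Riesz operator
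\[
\K_Df(x)=\int_D|x-y|^{-\alpha}f(y)\,dy,\qquad f\in L^2(D).
\]
The series makes sense for every bounded measurable $D$ with $|D|>0$. We call such a set a \emph{window}. A window is \emph{regular} if it is open and its boundary has Lebesgue measure zero.

Put
\[
\beta=d-\alpha,\qquad p=d/\beta\in(1,2).
\]
Widom \cite{W} proved the Weyl law $\lambda_k\sim(c_W|D|/k)^{1/p}$, with the constant $c_W=c_W(d,\alpha)$ defined in Section 2. Theorem 4 of \cite{LRT} deduces that the L\'evy density of $S_\infty$ satisfies
\begin{equation}\label{one}
q_D(u)=\frac1{2u}\sum_{k\ge1}e^{-u/(2\lambda_k)}\ \sim\ q_D^0(u):=\frac{c_W\Gamma(p+1)|D|}{2u}\Big(\frac u2\Big)^{-p},\qquad u\to0^+ .
\end{equation}
Thus the small jumps of $S_\infty$ resemble those of a $p$-stable law. The authors admit irregular windows, and they mention fractal drums and unions of circular rings. We ask how far \eqref{one} can be improved in this class.

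One expects the boundary to contribute a relative error of order at least $u^{1/\beta}$, which we call the \emph{surface order}, and a rougher boundary to contribute more. We show that the surface order is indeed a barrier when $\alpha>1$: for every window,
\[
\limsup_{u\to0^+}u^{-1/\beta}\Big(1-\frac{q_D(u)}{q_D^0(u)}\Big)\ge c\,\frac{\Per(D)}{|D|}>0 .
\]
Our main result is that for $\alpha<1$ there is no barrier at any power of $u$. Every Lipschitz domain can be enlarged, inside an arbitrarily small ball around one boundary point, to a connected regular window with
\begin{equation}\label{flat}
q_D(u)=q_D^0(u)+O(\exp(-u^{-c})),\qquad c=c(d,\alpha)>0 .
\end{equation}
No window satisfies \eqref{flat} with $c>1$. Moreover, for $\alpha<1$ the surface order can be beaten only by windows that are rough to one exact degree, namely $\sup_{|z|\le r}|D\setminus(D+z)|\asymp r^\alpha$. We do not decide whether \eqref{flat} can hold when $\alpha=1$, a value that occurs only for $d\ge3$.

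For an interval, \eqref{one} is due to Veillette and Taqqu \cite{VT}, and refined eigenvalue asymptotics are given in \cite{CK}. For domains with some boundary regularity, second terms of surface order are known for truncated Wiener--Hopf operators (see \cite{So} and its references) and for the fractional Laplacian \cite{FG}. Related trace formulas for rough sets are studied in \cite{HX,HIM,KL}, where the perimeter or a fractional version of it again governs the remainder. Frank and Larson \cite{FL} give examples in the opposite direction to ours, with large errors in the two-term formula for the Dirichlet Laplacian. The Weyl--Berry principle predicts that a fractal boundary enlarges the Weyl remainder \cite{La}. Lapidus and Pomerance \cite{LP} disproved a precise form of it using sprays, that is, unions of scaled copies of one shape. We borrow sprays from them. From Lapidus and Maier \cite{LM} we borrow the idea that a zero of the zeta function of the basic shape can hide a geometric term. In those examples a term of fractal order remains. We know of no earlier example for the Riesz operator, with $d\ge2$, in which the remainder vanishes to all orders.

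The proofs rest on a positive measure $\omega_D$ on $(0,\infty)$, whose density is the deficit in Berezin's inequality. The remainder in \eqref{one} is a transform of $\omega_D$, and this transform annihilates Lebesgue measure. The isoperimetric inequality forces $\omega_D$ to grow at least with exponent $(d-1)/\beta$. For $\alpha>1$ this exponent exceeds one, and the lower bound follows. For $\alpha<1$ there is room to make $\omega_D$ close to Lebesgue measure. We do so with a spray of pairs of rings. As $\K_D$ is nonlocal, the rings interact, and we use the distance within each pair to cancel all the remaining errors by a fixed point argument.

Section 2 introduces $\omega_D$ and its basic estimates. Section 3 contains the lower bounds. Section 4 provides two tools for the construction, which is carried out in Section 5. Auxiliary proofs are collected in Appendices A--C.

The letters $c$ and $C$ stand for positive constants that may change from line to line. We write $\mathcal B(x,r)$ for an open ball, $\Per$ for the De Giorgi perimeter, which may be infinite, and $\sigma(f)$ for $\int f\,d\sigma$.

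\section{The Berezin deficit and related results}

In this section we express the remainder through a positive measure and state two estimates for that measure. Convolution with $|x|^{-\alpha}$, denoted by $\K$, has a Fourier multiplier $a(\xi)=c_{d,\alpha}|\xi|^{-\beta}$ with $c_{d,\alpha}>0$. Put $c_W=(2\pi)^{-d}|\{a>1\}|$, so that $(2\pi)^{-d}|\{a>\lambda\}|=c_W\lambda^{-p}$. Define
\begin{align*}
R_D(v)&=\sum_ke^{-v/\lambda_k}-c_W\Gamma(p+1)|D|v^{-p},\\
\Delta_D(\lambda)&=\frac{c_W|D|}{p-1}\lambda^{1-p}-\sum_k(\lambda_k-\lambda)_+,\qquad \omega_D(dm)=\Delta_D(1/m)\,dm .
\end{align*}
Then $q_D(u)-q^0_D(u)=R_D(u/2)/(2u)$. The measure $\omega_D$ is unchanged by translations of $D$. Since the eigenvalues of $\K_{rD}$ are $r^\beta\lambda_k$,
\begin{equation}\label{scale}
\omega_{rD}(f)=\int f(r^{-\beta}m)\,\omega_D(dm).
\end{equation}

\begin{lemma}\label{L1}
We have $0\le\Delta_D(1/m)\le C|D|m^{p-1}$. If $\phi\in C^2[0,\infty)$, $\phi(0)=\phi'(0)=0$ and $|\phi''(\lambda)|\le C(1+\lambda)^{-2}$, then
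\begin{equation}\label{trace}
\frac{|D|}{(2\pi)^d}\int\phi(a(\xi))\,d\xi-\Tr\phi(\K_D)=\int m^{-2}\phi''(1/m)\,\omega_D(dm).
\end{equation}
In particular,
\begin{equation}\label{heat}
R_D(v)=\int h(vm)\,\omega_D(dm),\qquad h(y)=(2y-y^2)e^{-y},\qquad\int_0^\infty h(y)\,dy=0 .
\end{equation}
\end{lemma}

\begin{proof}
The upper bound is immediate, and the positivity is Berezin's inequality \cite{Be}. Indeed, if $\varphi_k$ are the orthonormal eigenfunctions, Jensen's inequality gives $(\lambda_k-\lambda)_+\le(2\pi)^{-d}\int(a-\lambda)_+|\widehat\varphi_k|^2$, and Bessel's inequality gives $\sum_k|\widehat\varphi_k|^2\le|D|$. Formula \eqref{trace} follows from $\phi(x)=\int_0^\infty(x-\lambda)_+\phi''(\lambda)\,d\lambda$ and Fubini's theorem. For \eqref{heat}, take $\phi(\lambda)=e^{-v/\lambda}$ and note that $h(y)=(y^2e^{-y})'$.
\end{proof}

The roughness of a window is measured by
\[
V_D(r)=\sup_{|z|\le r}|D\setminus(D+z)| .
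\]
This quantity is subadditive under countable unions, and standard properties of the perimeter \cite[Chapter 3]{AFP} give
\begin{equation}\label{per}
V_D(r)\le\min\{|D|,\,r\Per(D)\},\qquad \liminf_{r\to0}\frac{V_D(r)}r\ge c\Per(D)\ge c'|D|^{1-1/d}.
\end{equation}
Let
\[
Q_D(t)=\int\frac{2t^2m}{(t+m)^3}\,\omega_D(dm),\qquad t>0 .
\]
The next two lemmas are proved in Appendix A. Their constants depend only on $d$ and $\alpha$.

\begin{lemma}\label{L2}
For every window and every $t>0$,
\[
c\,t^pV_D(t^{-1/\beta})\le Q_D(t)\le C\,t^pV_D(t^{-1/\beta}).
\]
If $V_D(r)\le C_0r^s$ for all $r>0$, where $0<s\le1$, then $\omega_D((0,t])\le CC_0t^{(d-s)/\beta}$.
\end{lemma}

The \emph{interaction} of two disjoint windows $A$ and $A'$ is
\[
\iota(A,A')=\omega_A+\omega_{A'}-\omega_{A\cup A'} .
\]
Up to a change of variable, its density is Koplienko's spectral shift function \cite{Ko}.

\begin{lemma}\label{L3}
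The measure $\iota=\iota(A,A')$ is nonnegative, and the following hold for $t>0$.
\begin{itemize}
\item[(i)] $\iota((0,t])\le Ct^pV_A(t^{-1/\beta})$.
\item[(ii)] There is $C_1$ such that, if $A\subset\mathcal B(x_0,\rho)$, $A'\cap\mathcal B(x_0,\ell)=\emptyset$ and $\ell\ge C_1\rho$, then
\[
\iota((0,t])\le C\min\{t|A|,\rho^\alpha\}\,\ell^{-\alpha}.
\]
\item[(iii)] If, in addition, $A'$ lies in a ball of radius $\rho$, then $\iota((0,\infty))\le C(\rho/\ell)^{2\alpha}$.
\end{itemize}
\end{lemma}

\section{Lower bounds for the remainder}

The following theorem says when the surface order can be beaten. No regularity of the window is assumed.

\begin{theorem}\label{T1}
Let $d\ge2$, $0<\alpha<d/2$, and let $D$ be a window.
\begin{itemize}
\item[(i)] If $V_D(r)=O(r^s)$ with $0<s\le1$, then $q_D(u)/q_D^0(u)-1=O(u^{s/\beta})$ as $u\to0^+$. For finite perimeter one may take $s=1$.
\item[(ii)] If $\alpha>1$, there are $c,c'>0$, depending only on $d$ and $\alpha$, such that
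\[
\limsup_{u\to0^+}u^{-1/\beta}\Big(1-\frac{q_D(u)}{q_D^0(u)}\Big)\ge c\,\frac{\Per(D)}{|D|}\ge c'|D|^{-1/d}.
\]
\item[(iii)] If $\alpha<1$ and $q_D(u)/q_D^0(u)-1=o(u^{1/\beta})$, then $V_D(r)\asymp r^\alpha$ as $r\to0$. In particular, $D$ has infinite perimeter.
\end{itemize}
\end{theorem}

\begin{proof}
The relative error at $u=2v$ equals $v^pR_D(v)/(c_W\Gamma(p+1)|D|)$. Part (i) therefore follows from \eqref{heat} and the last assertion of Lemma \ref{L2}.

Put $\theta_0=(d-1)/\beta$, so that the surface order corresponds to $R_D(v)$ of size $v^{-\theta_0}$. By Lemma \ref{L2} and \eqref{per},
\begin{equation}\label{Qlow}
\liminf_{t\to\infty}t^{-\theta_0}Q_D(t)\ge c\Per(D)>0 .
\end{equation}
Let $F(v)=v^2\int me^{-vm}\omega_D(dm)$. Lemma \ref{L1} and Fubini's theorem give
\begin{equation}\label{F}
0\le F(v)\le C|D|v^{1-p},\qquad F'=R_D,\qquad Q_D(t)=t^2\int_0^\infty e^{-tv}F(v)\,dv .
\end{equation}

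(ii) Here $1<\theta_0<2$. Suppose that $-R_D(v)\le A_0v^{-\theta_0}$ on some interval $(0,v_0]$, with $A_0>0$. Integrating, we get $F(v)\le C+A_0v^{1-\theta_0}/(\theta_0-1)$ for all $v>0$. Hence
\[
Q_D(t)\le Ct+\frac{\Gamma(2-\theta_0)}{\theta_0-1}A_0t^{\theta_0}.
\]
By \eqref{Qlow}, $A_0\ge c\Per(D)$. This proves (ii).

(iii) Here $\theta_0<1$ and $R_D(v)=o(v^{-\theta_0})$. So $F(v)=F_0+o(v^{1-\theta_0})$ for some $F_0\ge0$, and $Q_D(t)=F_0t+o(t^{\theta_0})$. By \eqref{Qlow}, $F_0>0$. Lemma \ref{L2} with $t=r^{-\beta}$ now gives $V_D(r)\asymp t^{1-p}=r^\alpha$.
\end{proof}

The same barrier applies to the eigenvalue asymptotics in Theorem 1 of \cite{LRT}.

\begin{corollary}
If $1<\alpha<d/2$, no window satisfies $\lambda_k=(c_W|D|/k)^{1/p}(1+o(k^{-1/d}))$.
\end{corollary}

\begin{proof}
Otherwise $\#\{k:1/\lambda_k\le m\}=c_W|D|m^p+o(m^{\theta_0})$. Taking Laplace transforms gives $R_D(v)=o(v^{-\theta_0})$, contrary to Theorem \ref{T1}(ii).
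\end{proof}

\begin{remark}
If $\alpha=1$ and \eqref{flat} holds, then $F$ is bounded, so $Q_D(t)=O(t)$ and $D$ has finite perimeter. The construction below does not produce such windows.
\end{remark}

\section{Pairs of rings and a smoothing operator}

From now on $0<\alpha<1$. This section shows that the interaction of two distant rings can serve as a control. It also shows that the errors to be cancelled can be replaced by smooth ones.

For $t>0$, let $\mathcal T_t$ consist of the functions $f\in C^4[0,\infty)$ that vanish on $[t,\infty)$ and satisfy $|f^{(j)}|\le t^{-j}$ for $0\le j\le4$. For measures on $(0,\infty)$, put
\[
\|\sigma\|_\vartheta=\sup_{t>0}\,t^{-\vartheta}\sup_{f\in\mathcal T_t}|\sigma(f)|,\qquad\widehat\sigma(\vartheta)=\int m^{-\vartheta}\sigma(dm).
\]
Let $\sigma\star\sigma'$ be the image of $\sigma\otimes\sigma'$ under multiplication, and let $\dirac_m$ be the unit mass at $m$. If $f\in\mathcal T_t$, then $f(m\,\cdot)\in\mathcal T_{t/m}$. This and a change of variable give
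\begin{equation}\label{conv}
\|\sigma\star\sigma'\|_\vartheta\le\widehat{|\sigma|}(\vartheta)\,\|\sigma'\|_\vartheta,\qquad \sigma\star(m^{\vartheta-1}dm)=\widehat\sigma(\vartheta)\,m^{\vartheta-1}dm .
\end{equation}
For a function $b$, we write $(\sigma\star b)(m)=\int b(m/n)n^{-1}\sigma(dn)$. This is the density of $\sigma\star(b\,dm)$. Fix a unit vector $\mathbf e\in\R^d$.

\begin{proposition}\label{P1}
There are a ring $\Sigma=\{r'<|x|<r''\}$, a finite positive measure $\kappa$ on $[1,\infty)$ and $m_0>0$ with the following properties.
\begin{itemize}
\item[(i)] There is a signed measure $\kappa^{-1}$ on $[1,\infty)$ with $\kappa\star\kappa^{-1}=\dirac_1$ and $\widehat{|\kappa^{-1}|}(1/2)<\infty$.
\item[(ii)] Let $\Sigma_\varepsilon$ be the union of the two translates $\Sigma\pm\frac12\varepsilon^{-1/(2\alpha)}\mathbf e$. For all small $\varepsilon>0$,
\[
\omega_{\Sigma_\varepsilon}=2\omega_\Sigma-\varepsilon\kappa+\sigma_\varepsilon,\qquad\|\sigma_\varepsilon\|_{1/2}\le C\varepsilon^{25/24},
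\]
and $\sigma_\varepsilon$ vanishes on $(0,m_0)$.
\end{itemize}
\end{proposition}

The proof is given in Appendix B. The next lemma is proved in Appendix C.

\begin{lemma}\label{L4}
Let $\vartheta,\delta\in(0,1)$ and $M\ge1$. There is a smooth kernel $\Psi(m,n)$, vanishing unless $m\ge n+M^{1-\delta}$, with the following properties. Let $\sigma$ be a signed measure with $|\sigma|((0,t])=O(t^2)$ as $t\to\infty$, and put $\mathcal S\sigma(m)=\int\Psi(m,n)\,\sigma(dn)$. Then
\begin{equation}\label{Sbound}
|\mathcal S\sigma(m)|+m|(\mathcal S\sigma)'(m)|\le C\|\sigma\|_\vartheta\,m^{\vartheta+6\delta-1},
\end{equation}
with $C$ independent of $M$ and $\sigma$. Moreover, as $v\to0^+$,
\begin{equation}\label{Sflat}
\int h(vm)\,\sigma(dm)-\int h(vm)\,\mathcal S\sigma(m)\,dm=O\big(\exp(-v^{-\delta/5})\big).
\end{equation}
\end{lemma}

\section{Windows whose remainder vanishes to all orders}

We now prove the main result and derive its consequences for the law of $S_\infty$.

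\begin{theorem}\label{T2}
Let $d\ge2$ and $0<\alpha<1$. There is $c=c(d,\alpha)>0$ with the following property. Let $D_0$ be a bounded connected open set with Lipschitz boundary, and let $U$ be an open ball centred at a point of $\partial D_0$. Then there is a connected regular window $D$, with $D_0\subset D\subset D_0\cup U$, such that
\[
q_D(u)=q_D^0(u)+O(\exp(-u^{-c})),\qquad u\to0^+ .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: parameters.} Fix $s\in(\alpha,1)$ and $\gamma\in(1/d,1/\beta)$, and put
\[
\theta=\frac{d-s}\beta\in\Big(\frac12,1\Big),\qquad\eta_0=\alpha\Big(\frac1\beta-\gamma\Big)\in(0,1).
\]
Choose $\eta>0$ with $4\eta\le\eta_0$ and $2\eta<1-\theta$. Set $\vartheta=1-25\eta/24$, $\delta=\eta/200$ and $\vartheta'=\vartheta+6\delta$. Then
\[
\tfrac12<\theta<1-2\eta<\vartheta<\vartheta'<1-\eta .
\]
By Lemmas \ref{L1} and \ref{L2}, $0<\widehat\omega_\Sigma(z)<\infty$ for $\theta<z<p$. Define
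\[
c_1=\frac{\widehat\kappa(1-\eta)}{2\widehat\omega_\Sigma(1-\eta)},\qquad\Lambda(dm)=(1+c_1m^{-\eta})\,dm .
\]
Determine $\mu_k$ by $\Lambda((0,\mu_k])=k$, so that $\mu_k\sim k$.

Let $\mathcal C$ be the set of locally Lipschitz functions $b$ on $(0,\infty)$ that vanish on $(0,1]$ and satisfy
\[
|b(m)|\le\tfrac12m^{-\eta},\qquad|b'(m)|\le m^{-1-\eta}\quad\text{a.e.}
\]
This set is convex, and it is compact for locally uniform convergence. For $b\in\mathcal C$, put $\varepsilon(m)=m^{-\eta}+b(m)$ and $\varepsilon_k=\varepsilon(\mu_k)\asymp k^{-\eta}$. All constants below are independent of $b$.

\medskip
\emph{Step 2: the windows $D(b)$.} Choose $x_*\in U\setminus\overline{D_0}$ and put $\ell_k=k^{-\gamma}$. Balls of radii $2\ell_k$, $2^j\le k<2^{j+1}$, can be packed in a cube of side $C2^{j(1/d-\gamma)}$. These sides are summable. Lining up the cubes along the ray $x_*+\R_+\mathbf e$, we obtain disjoint balls $\mathcal B(x_k,2\ell_k)$ in the half-space $\{(x-x_*)\cdot\mathbf e>0\}$, with $x_k\to x_*$. Put
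\[
E_k=x_k+\mu_k^{-1/\beta}\Sigma_{\varepsilon_k}\subset\mathcal B(x_k,\rho_k),\qquad\rho_k=Ck^{-1/\beta+\eta/(2\alpha)}.
\]
Then
\begin{equation}\label{sizes}
\rho_k^\alpha\ell_k^{-\alpha}=Ck^{-\eta_0+\eta/2},\qquad|E_k|\ell_k^{-\alpha}\le Ck^{-1-\eta_0}.
\end{equation}
Fix $k_0$ so large that, for $k\ge k_0$, we have $\mu_k>1$, $\ell_k\ge C_1\rho_k$, $\mathcal B(x_k,2\ell_k)\subset U\setminus\overline{D_0}$, and Proposition \ref{P1}(ii) applies to $\varepsilon_k$. Sums and unions over $k$ will start at $k_0$. Let $E=\bigcup_kE_k$.

We connect the rings by thin tubes that do not depend on $b$. Let $\Gamma_k$ be the union of the segments $[x_k-\ell_k\mathbf e,x_k+\ell_k\mathbf e]$ and $[x_k,x_{k+1}]$. To $\Gamma_{k_0}$ add a segment in $U\setminus\{x_*\}$ from $x_{k_0}$ to a point of $D_0$. Let $T_k\subset U$ be the set of points whose distance from $\Gamma_k$ is less than a width in $(0,1/k)$, still to be chosen.

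Since $x_*\notin\Gamma_k$, a fixed neighbourhood of $\Gamma_k$ meets only finitely many of the balls $\mathcal B(x_j,\ell_j)$. Hence $\Per(T_k\setminus E)\le C_k$, uniformly in $b$ and in all small widths. By \eqref{per}, we can choose the width so small that
\[
V_{T_k\setminus E}(r)\le|T_k|^{1-s}(C_kr)^s\le2^{-k}r^s,\qquad r>0 .
\]
The set $A=D_0\cup\bigcup_k(T_k\setminus E)$ is therefore disjoint from $E$ and satisfies $V_A(r)\le Cr^s$. Define
\[
D(b)=A\cup E=D_0\cup\bigcup_k(E_k\cup T_k).
\]
This set is open and lies between $D_0$ and $D_0\cup U$. It is connected, because $\Gamma_k$ crosses both rings of $E_k$. The union is locally finite away from $x_*$, so its boundary has measure zero.

\medskip
\emph{Step 3: expansion of $\omega_{D(b)}$.} We claim that, with $c_0=2\widehat\omega_\Sigma(1)$,
\begin{equation}\label{expansion}
\omega_{D(b)}=c_0\,dm-(\kappa\star b)\,dm+\mathcal E_b,\qquad\sup_{b\in\mathcal C}\|\mathcal E_b\|_\vartheta<\infty .
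\end{equation}
Write $\sigma\approx\sigma'$ if $\|\sigma-\sigma'\|_\vartheta$ is bounded uniformly in $b$.

First, $\omega_{D(b)}=\omega_E+\omega_A-\iota(A,E)$ and $\iota(A,E)\le\omega_A+\omega_E$. By Lemmas \ref{L1}, \ref{L2} and \ref{L3}(i), both $\omega_A$ and $\iota(A,E)$ give $(0,t]$ mass at most $C\min\{t^p,t^\theta\}\le Ct^\vartheta$. So $\omega_{D(b)}\approx\omega_E$.

Next put $E_{>k}=\bigcup_{j>k}E_j$. We remove the $E_k$ one at a time. Since $\omega_{E_{>k}}((0,t])\le C|E_{>k}|t^p\to0$, this gives
\[
\omega_E=\sum_k\omega_{E_k}-\sum_k\iota(E_k,E_{>k}).
\]
By Lemma \ref{L3}(ii) and \eqref{sizes}, the last sum gives $(0,t]$ mass at most
\[
C\sum_k\min\{tk^{-1-\eta_0},k^{-\eta_0+\eta/2}\}\le C\min\{t,t^{1-2\eta}\}\le Ct^\vartheta .
\]
So $\omega_E\approx\sum_k\omega_{E_k}$.

Let $N=\sum_k\dirac_{\mu_k}$. By \eqref{scale} and Proposition \ref{P1}(ii),
\[
\sum_k\omega_{E_k}=2\omega_\Sigma\star N-\kappa\star(\varepsilon N)+\sum_k\dirac_{\mu_k}\star\sigma_{\varepsilon_k}.
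\]
For $f\in\mathcal T_t$, only the terms with $\mu_k\le t/m_0$ contribute to the last sum. Since $\vartheta>1/2$, their total is at most
\[
C\sum_{k\le Ct}k^{-25\eta/24}(t/k)^{1/2}\le Ct^\vartheta .
\]

We also have $N\approx\Lambda$ and $\varepsilon N\approx\varepsilon(m)\,dm$. Indeed, $N$ vanishes on $(0,1]$, and for $t\le1$ the measures $\Lambda$ and $\varepsilon\,dm$ give $(0,t]$ mass at most $Ct^{1-\eta}\le Ct^\vartheta$. Let $t\ge1$ and $f\in\mathcal T_t$. The distribution functions of $N$ and $\Lambda$ differ by at most $k_0$, and $f$ and $\varepsilon f$ have uniformly bounded variation on $[1,\infty)$. Integration by parts shows that their integrals over $[1,\infty)$ against $N-\Lambda$ are bounded. Finally, $\int_1^t\varepsilon\,(d\Lambda-dm)\le Ct^{1-2\eta}$.

Using \eqref{conv}, we conclude that
\begin{align*}
\omega_{D(b)}&\approx2\omega_\Sigma\star\Lambda-\kappa\star(\varepsilon\,dm)\\
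&=c_0\,dm+\big[2c_1\widehat\omega_\Sigma(1-\eta)-\widehat\kappa(1-\eta)\big]m^{-\eta}dm-(\kappa\star b)\,dm .
\end{align*}
The bracket vanishes by the choice of $c_1$. This proves \eqref{expansion}.

\medskip
\emph{Step 4: the fixed point.} The measure $\mathcal E_b$ has the density
\begin{equation}\label{dens}
\Delta_{D(b)}(1/m)-c_0+(\kappa\star b)(m),
\end{equation}
which is bounded by $C(1+m)$. So Lemma \ref{L4} applies to it. Define
\[
\Phi(b)=\kappa^{-1}\star\mathcal S\mathcal E_b .
\]
Since $\kappa^{-1}$ is carried by $[1,\infty)$, the function $\Phi(b)$ vanishes on $(0,M^{1-\delta}]$. By \eqref{Sbound}, \eqref{expansion} and Proposition \ref{P1}(i),
\[
|\Phi(b)(m)|+m|\Phi(b)'(m)|\le C\,\widehat{|\kappa^{-1}|}(\vartheta')\,m^{\vartheta'-1}\le C'm^{\vartheta'-1},
\]
with $C'$ independent of $M$. As $\vartheta'-1<-\eta$, we can fix $M$ so large that $\Phi$ maps $\mathcal C$ into itself.

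The map $\Phi$ is continuous. To see this, let $b_n\to b$ in $\mathcal C$. Each $\varepsilon_k$ then converges. Since $\sum_k|E_k|<\infty$, the symmetric difference of $D(b_n)$ and $D(b)$ tends to zero in measure. Hence $\K_{D(b_n)}\to\K_{D(b)}$ in Hilbert--Schmidt norm on $L^2(D_0\cup U)$, and the eigenvalues converge uniformly. It follows that the densities \eqref{dens} converge pointwise. Two applications of dominated convergence give $\Phi(b_n)\to\Phi(b)$ pointwise. In $\mathcal C$, this implies locally uniform convergence.

By the Schauder--Tychonoff theorem, $\Phi$ has a fixed point $b$. Put $D=D(b)$. Then $\kappa\star b=\mathcal S\mathcal E_b$, and \eqref{expansion} becomes
\[
\omega_D=c_0\,dm+\big(\mathcal E_b-\mathcal S\mathcal E_b\,dm\big).
\]
We insert this in \eqref{heat}. The first term contributes zero. By \eqref{Sflat}, the second contributes $O(\exp(-v^{-\delta/5}))$. The theorem follows with $c=\delta/6$.
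\end{proof}

By Theorem \ref{T1}(iii), these windows satisfy $V_D(r)\asymp r^\alpha$. Their boundaries therefore have Minkowski dimension at least $d-\alpha>d-1$. Nevertheless, the boundary produces no pole of the spectral zeta function.

\begin{corollary}\label{C2}
Let $0<\alpha<1$, and let $D$ be a window given by Theorem \ref{T2}.
\begin{itemize}
\item[(i)] The function $z\mapsto\Tr\K_D^z$ extends meromorphically to $\mathbb C$, and its only pole is $z=p$.
\item[(ii)] Let $\mathcal Z$ be the centred $p$-stable variable with L\'evy density $q_D^0$ on $(0,\infty)$. There are $a_0,a_1\in\R$ such that, for every $n$,
\[
\mathrm Ee^{\mathrm izS_\infty}=e^{a_0+\mathrm ia_1z}\,\mathrm Ee^{\mathrm iz\mathcal Z}\,\big(1+O(|z|^{-n})\big),\qquad z\to\pm\infty .
\]
\end{itemize}
\end{corollary}

\begin{proof}
For (i), split the integral $\Gamma(z)\Tr\K_D^z=\int_0^\infty v^{z-1}\sum_ke^{-v/\lambda_k}\,dv$ at $v=1$. It equals $c_W\Gamma(p+1)|D|/(z-p)$ plus an entire function.

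For (ii), Lemma \ref{L1} gives $\#\{k:1/\lambda_k\le m\}\le Cm^p$. So $R_D$ is analytic in the right half-plane, with
\begin{equation}\label{half}
|R_D(v)|\le C(\operatorname{Re}v)^{-p}.
\end{equation}
Cauchy's estimates give $|R_D^{(j)}(v)|\le C_jv^{-p-j}$ for $v>0$. Interpolating between these bounds and Theorem \ref{T2}, we see that all derivatives of $R_D$ vanish to infinite order at zero. Thus $q_D-q_D^0$, extended by zero to $u\le0$, is smooth with integrable derivatives, and it has a finite first moment. Its Fourier transform decays faster than any power. Part (ii) now follows from the L\'evy--Khintchine formula.
\end{proof}

\begin{remark}
For any $0<\alpha<d/2$, no window satisfies \eqref{flat} with $c>1$. By \eqref{half}, which holds for every window, $z^{-4}R_D(1/z)$ is bounded and analytic in $\operatorname{Re}z\ge1$. If it decayed faster than every exponential on the real axis, it would vanish identically by the Phragm\'en--Lindel\"of principle. But $R_D(v)<0$ for large $v$. So Theorem \ref{T2} is best possible apart from the value of $c\in(0,1]$.
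\end{remark}

\section{Appendices}

\section*{Appendix A}

Below, $\|\cdot\|_2$ denotes the Hilbert--Schmidt norm.

\subsection*{Proof of Lemma \ref{L2}}
By \eqref{scale}, $Q_D(t)=Q_{t^{1/\beta}D}(1)$, so it suffices to take $t=1$. Let $G=\K(1+\K)^{-1}$. This is convolution with a function $g$, where $\widehat g=a/(1+a)$. For every multi-index $j$ and every $\xi\ne0$,
\[
|\partial^j\widehat g(\xi)|\le C_j|\xi|^{-\beta-|j|},\qquad|\partial^j(\widehat g-1)(\xi)|\le C_j|\xi|^{\beta-|j|}.
\]
A dyadic decomposition in $\xi$ shows that $g$ is smooth away from the origin and that
\[
|g(x)|\le C\min\{|x|^{-\alpha},|x|^{-d-\beta}\}.
\]
Let $P$ and $P^\perp$ be multiplication by the indicators of $D$ and $D^c$. On $L^2(D)$, put
\[
\mathcal M_D=P(1+\K)^{-1}P-(1+\K_D)^{-1}.
\]
Formula \eqref{trace} with $\phi(\lambda)=\lambda-1+(1+\lambda)^{-1}$ gives $Q_D(1)=\Tr\mathcal M_D$. Write $V(z)=|D\setminus(D+z)|$. This function is even and subadditive.

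\emph{Lower bound.} For real $f\in L^2(D)$, put $\varphi=(1+\K_D)^{-1}f$ and $w=P^\perp Gf$. Completing a square on the Fourier side gives
\[
\langle f+w,(1+\K)^{-1}(f+w)\rangle\ge2\langle f+w,\varphi\rangle-\langle\varphi,(1+\K)\varphi\rangle=\langle f,(1+\K_D)^{-1}f\rangle .
\]
Since $(1+\K)^{-1}=1-G\le1$, the left side is at most $\langle f,(1+\K)^{-1}f\rangle-\|w\|^2$. Hence
\begin{equation}\label{Mpos}
\mathcal M_D\ge PGP^\perp GP\ge0,\qquad\Tr\mathcal M_D\ge\int g(z)^2V(z)\,dz .
\end{equation}
There is a ball $\mathcal B(z_0,2\rho)$ on which $|g|\ge c$. For $|z|\le\rho$, we average the inequality $V(z)\le V(z')+V(z'+z)$ over $z'\in\mathcal B(z_0,\rho)$. This gives $V_D(\rho)\le C\Tr\mathcal M_D$. By subadditivity, $V_D(1)\le\lceil1/\rho\rceil V_D(\rho)$.

\emph{Upper bound.} For $f\in L^2(D)$, restrict the identity $(1+\K)(f-Gf)=f$ to $D$. This yields
\[
(1+\K_D)\mathcal M_D=P\K P^\perp GP .
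\]
After inserting the weights $(1+|y|)^{-d/2}$ and $(1+|y|)^{d/2}$ in the middle, the right side is a product of two Hilbert--Schmidt operators. Therefore
\begin{equation}\label{Mup}
\Tr\mathcal M_D\le\Tr\big[(1+\K_D)\mathcal M_D\big]=\int|z|^{-\alpha}g(z)V(z)\,dz\le CV_D(1),
\end{equation}
where we used $V(z)\le(1+|z|)V_D(1)$.

Finally, $\omega_D((t/2,t])\le4Q_D(t)$. Summing over dyadic intervals proves the last assertion. \qed

\subsection*{Proof of Lemma \ref{L3}}
Put $H=\K_{A\cup A'}$ and $H_0=\K_A\oplus\K_{A'}$, and let $W_0:L^2(A')\to L^2(A)$ be the off-diagonal block of $H$. The density of $\iota$ at $m=1/\lambda$ is $\Tr(H-\lambda)_+-\Tr(H_0-\lambda)_+$. The first trace is the maximum of $\Tr\Pi(H-\lambda)$ over finite rank orthogonal projections $\Pi$. Taking a spectral projection of $H_0$ shows that $\iota\ge0$.

Apply \eqref{trace} to $\phi(\lambda)=t\lambda-\log(1+t\lambda)$. We obtain
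\begin{equation}\label{det}
\tfrac14\,\iota((0,t])\le\int\frac{t^2}{(t+m)^2}\,\iota(dm)=\Tr\phi(H)-\Tr\phi(H_0)=-\log\det(1-XX^*),
\end{equation}
where
\[
X=(t^{-1}+\K_A)^{-1/2}W_0(t^{-1}+\K_{A'})^{-1/2},\qquad\|X\|<1 .
\]
For finite-dimensional compressions that respect the splitting, the last equality in \eqref{det} is the Schur complement formula. It extends to the present case by continuity in Hilbert--Schmidt norm.

(i) By scaling, we may take $t=1$. Let $P$ be multiplication by the indicator of $A$. The Schur complement formula and the inequality $\mathcal M_{A\cup A'}\ge0$ from \eqref{Mpos} give
\begin{align*}
(1-XX^*)^{-1}&=(1+\K_A)^{1/2}P(1+H)^{-1}P(1+\K_A)^{1/2}\\
&\le1+(1+\K_A)^{1/2}\mathcal M_A(1+\K_A)^{1/2}.
\end{align*}
Since $-\log(1-x)\le(1-x)^{-1}-1$, the right side of \eqref{det} is at most $\Tr[(1+\K_A)\mathcal M_A]$. Now use \eqref{Mup}.

(ii) If $\|X\|_2^2\le1/2$, the right side of \eqref{det} is at most $2\|X\|_2^2$. So it suffices to estimate $\|X\|_2$. The operator $J_A=(t^{-1}+\K_A)^{-1/2}\mathbf 1_A\K^{1/2}$ is a contraction, because $J_AJ_A^*\le1$. The same holds for $J_{A'}$. Hence a smooth compactly supported summand $\Theta(x,y)$ of the kernel of $W_0$ contributes to $\|X\|_2$ at most
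\[
C\min\Big\{\|\Theta\|_{\dot H^{\beta/2}\otimes\dot H^{\beta/2}},\ (t|A|)^{1/2}\sup_x\|\Theta(x,\cdot)\|_{\dot H^{\beta/2}}\Big\}.
\]
Take $x_0=0$ and $\ell\ge8\rho$. Let $\zeta$ be a smooth cutoff equal to one on $\mathcal B(0,1)$ and supported in $\mathcal B(0,2)$, and put $\zeta_1(y)=\zeta(y)-\zeta(2y)$. On $A\times A'$, the kernel of $W_0$ is $\sum_{j\ge0}\Theta_j$, where
\[
\Theta_j(x,y)=\zeta(x/\rho)\,|x-y|^{-\alpha}\,\zeta_1(y/(2^j\ell)).
\]
After rescaling $x$ by $\rho$ and $y$ by $2^j\ell$, the functions $(2^j\ell)^\alpha\Theta_j$ have a common compact support and uniformly bounded derivatives of each order. Dilation by $r$ multiplies the $\dot H^{\beta/2}$ norm by $r^{\alpha/2}$. So $\Theta_j$ contributes at most
\[
C\min\{\rho^\alpha,t|A|\}^{1/2}(2^j\ell)^{-\alpha/2}.
\]
Summing over $j$ gives $\|X\|_2^2\le C\min\{\rho^\alpha,t|A|\}\ell^{-\alpha}$. This is at most $1/2$ if $C_1$ is large.

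(iii) If $A'\subset\mathcal B(y_0,\rho)$, use the single kernel $\zeta(x/\rho)|x-y|^{-\alpha}\zeta((y-y_0)/\rho)$. It gives $\|X\|_2\le C(\rho/\ell)^\alpha$. Now let $t\to\infty$. \qed

\section*{Appendix B}

\subsection*{Proof of Proposition \ref{P1}}
\emph{Choice of the ring.} For a ring $\Sigma$, let $\nu_1\ge\nu_2\ge\dots>0$ be the eigenvalues of $\K_\Sigma$ on radial functions. Let $\varphi_i$ be the corresponding orthonormal eigenfunctions, and put $w_i=\langle1,\varphi_i\rangle^2$.

Take first $\Sigma=\{1<|x|<1+\varsigma\}$ with $\varsigma\to0$. Since $\alpha<d-1$, the spherical mean $k(|x|,|y|)$ of $|x-y|^{-\alpha}$ is continuous near $(1,1)$. On radial functions, $|\Sigma|^{-1}\K_\Sigma$ therefore differs by $o(1)$ in norm from $k(1,1)$ times the projection onto constants. Consequently
\[
w_1/\nu_1\to1/k(1,1),\qquad\nu_2/\nu_1\to0 .
\]
Let $\zeta$ be a fixed smooth compactly supported function equal to one on these rings. For $f\in L^2(\Sigma)$,
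\[
\langle1,f\rangle^2=\langle\zeta,f\rangle^2\le C\|\zeta\|^2_{\dot H^{\beta/2}}\langle f,\K_\Sigma f\rangle .
\]
Taking $f=\sum_{i\le n}\langle1,\varphi_i\rangle\varphi_i/\nu_i$ shows that $\sum_iw_i/\nu_i\le C$. So $I=(\nu_1/w_1)\sum_iw_i/\nu_i$ stays bounded. We fix $\varsigma$ such that $2I^2(\nu_2/\nu_1)^{1/2}<1$. This condition is invariant under dilation, and we dilate the ring so that $\nu_1=1$.

(i) Let $U_{ij}$ be the uniform distribution on the interval with endpoints $1/\nu_i$ and $1/\nu_j$, or the unit mass if the endpoints coincide. Define
\[
\kappa=\sum_{i,j}\frac{w_iw_j}{\nu_i\nu_j}\,U_{ij}.
\]
This is a finite measure on $[1,\infty)$. For $(i,j)\ne(1,1)$,
\[
\widehat U_{ij}(1/2)=\frac2{\nu_i^{-1/2}+\nu_j^{-1/2}}\le2\nu_2^{1/2}.
\]
Hence $\kappa=w_1^2(\dirac_1+\kappa')$, where $\kappa'\ge0$ and $\widehat{\kappa'}(1/2)\le2I^2\nu_2^{1/2}<1$. The Neumann series $\kappa^{-1}=w_1^{-2}\sum_{n\ge0}(-\kappa')^{\star n}$ proves (i).

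(ii) Identify both translates with $\Sigma$. Then $\K_{\Sigma_\varepsilon}$ becomes $H=H_0+W$, where $H_0=\K_\Sigma\oplus\K_\Sigma$ and $W$ is off-diagonal. The block $W_0$ of $W$ has the smooth kernel
\[
|x-y+\varepsilon^{-1/(2\alpha)}\mathbf e|^{-\alpha}=\varepsilon^{1/2}+O(\varepsilon).
\]
In particular, $W$ is of trace class. Let $\iota=2\omega_\Sigma-\omega_{\Sigma_\varepsilon}$, so that $\sigma_\varepsilon=\varepsilon\kappa-\iota$. Both $\iota$ and $\kappa$ vanish on $(0,m_0)$ for a fixed $m_0>0$, because $\|H\|$ is bounded. By Lemma \ref{L3}(iii),
\begin{equation}\label{mass}
|\sigma_\varepsilon|((0,\infty))\le C\varepsilon .
\end{equation}

For real $\tau\ne0$, let $\phi_\tau(\lambda)=(1+\mathrm i\tau\lambda-e^{\mathrm i\tau\lambda})/\tau^2$, so that $\phi_\tau''(\lambda)=e^{\mathrm i\tau\lambda}$. The function
\[
x\mapsto\Tr\big[\phi_\tau(H_0+xW)-\phi_\tau(H_0)\big]
\]
is even, since conjugation by $1\oplus(-1)$ changes the sign of $W$. By Duhamel's formula, its fourth derivative is bounded by $\tau^2\|W\|_2^4$. We compute its second derivative at zero by the same formula, in an eigenbasis of $\K_\Sigma$ that contains the $\varphi_i$. With $\lambda_i$ denoting the eigenvalues, this gives
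\[
\Tr[\phi_\tau(H)-\phi_\tau(H_0)]=\sum_{i,j}|(W_0)_{ij}|^2\int_0^1e^{\mathrm i\tau(x\lambda_i+(1-x)\lambda_j)}\,dx+O(\tau^2\varepsilon^2).
\]
Replacing $W_0$ by the operator with constant kernel $\varepsilon^{1/2}$ changes the sum by $O(\varepsilon^{3/2})$. Only radial eigenfunctions then contribute.

Let $\phi$ satisfy $\phi(0)=\phi'(0)=0$, and let $\phi''$ be a $C^4$ function with compact support in $(0,2/m_0)$. Integrating the last formula against the Fourier transform of $\phi''$, we get
\begin{equation}\label{second}
\Big|\Tr[\phi(H)-\phi(H_0)]-\varepsilon\sum_{i,j}w_iw_j\int_0^1\phi''(x\nu_i+(1-x)\nu_j)\,dx\Big|\le C\varepsilon^{3/2}\|\phi''\|_{C^4}.
\end{equation}

Now let $f\in\mathcal T_t$ with $t\ge m_0$. Take $\phi''(\lambda)$ to be $\lambda^{-2}f(1/\lambda)$ times a fixed cutoff that equals one for $\lambda\le1/m_0$. Then $\|\phi''\|_{C^4}\le Ct^6$. By \eqref{trace}, the trace in \eqref{second} is $\iota(f)$. The substitution $m=1/(x\nu_i+(1-x)\nu_j)$ shows that the double sum is $\kappa(f)$. Thus $|\sigma_\varepsilon(f)|\le C\varepsilon^{3/2}t^6$. Combining this with \eqref{mass},
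\[
|\sigma_\varepsilon(f)|\le C(\varepsilon^{3/2}t^6)^{1/12}\varepsilon^{11/12}=C\varepsilon^{25/24}t^{1/2}.
\]
For $t<m_0$ we have $\sigma_\varepsilon(f)=0$. \qed

\section*{Appendix C}

\subsection*{Proof of Lemma \ref{L4}}
We use the kernel from Stein's extension theorem \cite[Chapter VI, \S3.2, Lemma 1]{St}. The function
\[
\psi_0(y)=\frac e{\pi y}\operatorname{Im}\exp\big(-e^{-\mathrm i\pi/4}(y-1)^{1/4}\big),\qquad y\ge1,
\]
has integral one, and all its moments of order $j\ge1$ vanish. Let $\psi$ be its multiplicative convolution with a smooth probability density supported in $(1,2)$. Then $\psi$ is smooth, vanishes for $y\le1$, and satisfies
\[
\int\psi(y)\,dy=1,\qquad\int y^j\psi(y)\,dy=0\quad(j\ge1),\qquad|\psi^{(j)}(y)|\le C_je^{-cy^{1/4}}.
\]
Put
\[
\tau=\tau(n)=(M+n)^{1-\delta},\qquad y=\frac{m-n}\tau,\qquad\Psi(m,n)=\frac{\psi(y)}\tau .
\]

\emph{Proof of \eqref{Sbound}.} We have $|\tau^{(j)}|\le C_j\tau^{1-j}$, uniformly in $M$. On the support of $\Psi$, it follows that
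\[
|\partial_m^i\partial_n^j\Psi|\le C[\tau(1+y)]^{-1-i-j},\qquad i\le1,\quad j\le4 .
\]
There $m\ge1$, and $\tau(1+y)=\tau+m-n\ge(m/2)^{1-\delta}$, as one sees by treating $n\ge m/2$ and $n<m/2$ separately. So both $\Psi(m,\cdot)$ and $m\,\partial_m\Psi(m,\cdot)$ belong to $Cm^{6\delta-1}\mathcal T_m$. This gives \eqref{Sbound}.

\emph{Proof of \eqref{Sflat}.} By Fubini's theorem, the left side of \eqref{Sflat} is the integral against $\sigma(dn)$ of
\[
e_v(n)=\int\psi(y)\big[h(vn)-h(vn+v\tau y)\big]\,dy .
\]
We expand $h$ at $vn$, with a remainder of order $J\ge1$. The polynomial terms integrate to zero. Also $|h^{(J)}(x)|\le CJ^2e^{-x/2}$ and $\int y^J|\psi(y)|\,dy\le(CJ^4)^J$. Hence
\[
|e_v(n)|\le e^{-vn/2}(CJ^3v\tau)^J .
\]
For $v\le1$, we have $v\tau\le v^\delta(M+vn)$ and $(M+vn)^Je^{-vn/4}\le(C_MJ)^J$. After enlarging $C_M$, we obtain
\[
\int|e_v|\,d|\sigma|\le(C_MJ^4v^\delta)^J\int e^{-vn/4}\,|\sigma|(dn)\le Cv^{-2}(C_MJ^4v^\delta)^J .
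\]
Choose $J=\lfloor(eC_Mv^\delta)^{-1/4}\rfloor$. The right side is then at most $Cv^{-2}e^{-J}=O(\exp(-v^{-\delta/5}))$. \qed

\begin{thebibliography}{99}
\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{Be} F. A. Berezin, Covariant and contravariant symbols of operators, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 36 (1972), 1134--1167.
\bibitem{CK} P. Chigansky and M. Kleptsyna, Exact asymptotics in eigenproblems for fractional Brownian covariance operators, \emph{Stochastic Process. Appl.} 128 (2018), 2007--2059.
\bibitem{FG} R. L. Frank and L. Geisinger, Refined semiclassical asymptotics for fractional powers of the Laplace operator, arXiv:1105.5181.
\bibitem{FL} R. L. Frank and S. Larson, On the error in the two-term Weyl formula for the Dirichlet Laplacian, arXiv:2001.01876.
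\bibitem{HX} X. Hu and Y. Xi, Kuznecov formulas for domains with fractal boundary, arXiv:2610.08487.
\bibitem{HIM} K. Hughes, A. Israel and A. Mayeli, Trace bounds for limiting operators on rough domains, arXiv:2607.02996.
\bibitem{Ko} L. S. Koplienko, Trace formula for nontrace-class perturbations, \emph{Siberian Math. J.} 25 (1984), 735--743.
\bibitem{KL} A. Kulikov and M. Dam Larsen, Sharp estimates for eigenvalues of localization operators with applications to area laws, arXiv:2603.23832.
\bibitem{La} M. L. Lapidus, Fractal drum, inverse spectral problems for elliptic operators and a partial resolution of the Weyl--Berry conjecture, \emph{Trans. Amer. Math. Soc.} 325 (1991), 465--529.
\bibitem{LM} M. L. Lapidus and H. Maier, The Riemann hypothesis and inverse spectral problems for fractal strings, \emph{J. London Math. Soc.} 52 (1995), 15--34.
\bibitem{LP} M. L. Lapidus and C. Pomerance, Counterexamples to the modified Weyl--Berry conjecture on fractal drums, \emph{Math. Proc. Cambridge Philos. Soc.} 119 (1996), 167--178.
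\bibitem{LRT} N. N. Leonenko, M. D. Ruiz-Medina and M. S. Taqqu, Rosenblatt distribution subordinated to Gaussian random fields with long-range dependence, \emph{Stoch. Anal. Appl.} 35 (2017), 144--177; arXiv:1501.02247.
\bibitem{So} A. V. Sobolev, On the Szeg\H{o} formulas for truncated Wiener--Hopf operators, arXiv:1801.02520.
\bibitem{St} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.
\bibitem{VT} M. S. Veillette and M. S. Taqqu, Properties and numerical evaluation of the Rosenblatt distribution, \emph{Bernoulli} 19 (2013), 982--1005.
\bibitem{W} H. Widom, Asymptotic behavior of the eigenvalues of certain integral equations, \emph{Trans. Amer. Math. Soc.} 109 (1963), 278--295.
\end{thebibliography}

\end{document}
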